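# On the time needed by common noise to induce a collective decision in networks with a long tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Russo and Shorten showed that diffusively coupled bistable agents, with drift $rx_i-x_i^3$ and common noise $\sigma x_i\,db$, synchronize if the algebraic connectivity exceeds $r-\sigma^2/2$. We study how far this condition can be relaxed on connected graphs with a pendant path of $3M$ nodes, such as chains. As $M$ grows, the condition reduces to $\sigma^2\ge 2r$. Fix instead $0<\sigma^2<2r$, and let the $M$ outermost nodes start at $-\sqrt r$ and all others at $\sqrt r$. For large $M$, the network still synchronizes almost surely. However, with probability tending to one, the time needed to agree on a sign is $\exp(\Theta(M^2/\log M))$. We determine the constant in the exponent up to a factor of 24. The lower bound rests on a stability estimate for the front that develops from a step in the cubic Allen–Cahn lattice. This estimate holds under every nonnegative continuous modulation of the reaction rate, and we prove it using γ-positive sequences.

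## 1 Introduction

Noise shared by the nodes of a network can make them agree. Russo and Shorten [1] gave a sufficient condition for this effect and applied it to the collective decision model

$$dx_i=\Big[rx_i-x_i^3+\sum_{j\in\mathcal N_i}(x_j-x_i)\Big]dt+\sigma x_i\,db,\qquad i=1,\dots,N, \tag{1}$$

where $r>0$ and $b$ is a scalar Brownian motion. If $\lambda_2$ is the algebraic connectivity, their condition is

$$\lambda_2>a:=r-\sigma^2/2. \tag{2}$$

They illustrated it on a chain and suggested that noise could drive a population to consensus. On long chains $\lambda_2\to0$, so (2) reduces to $a\le0$. Noise of this strength sends every opinion to zero in probability. It is therefore natural to ask what can be achieved with $a>0$, when a nonzero opinion can survive.

We answer this question for a minority of $M$ agents at the end of a pendant path of $3M$ nodes, attached to an arbitrary connected network. Let $a>0$ and $\sigma\neq0$, and let the minority start at $-\sqrt r$ and all other nodes at $\sqrt r$. For large $M$ the network almost surely reaches the majority's decision and synchronizes, although (2) fails. With probability tending to one, the time $T$ at which all signs first agree satisfies

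$$\Big(\frac1{24}-o(1)\Big)\frac{a^2}{2\sigma^2}\,\frac{M^2}{\log M}\ \le\ \log T\ \le\ (1+o(1))\,\frac{a^2}{2\sigma^2}\,\frac{M^2}{\log M}.$$

For $a\le0$, by contrast, the synchronization error decays on a polynomial time scale. On these networks, any relaxation of (2) by a fixed amount thus costs a superexponential time.

The main difficulty is to exclude parametric amplification. The front between the two opinions feels an exponentially small attraction from the end of the path. If some pattern of noise destabilized the front, repeating it $O(M)$ times could magnify that attraction, and one would expect a time $e^{O(M)}$. We prove that no such pattern exists.

Sections 2 and 3 contain the preliminaries and the formulation of the problem. Section 4 proves the stability of fronts, and Section 5 proves the bounds on $T$. Section 6 applies them to feedback-designed noise and to random initial opinions.

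### Related Work

The closest results are condition (2) and the other sufficient conditions for synchronization under state-dependent noise in [2, 3, 4]. Necessary and sufficient conditions for local pinning controllability are given in [5]. These results certify convergence. To our knowledge, none of them estimates the time to agreement in (1) when (2) fails. The theory of synchronization in order-preserving systems [6] assumes convergence to a single invariant law, whereas (1) has several when $a>0$.

Removing linear multiplicative noise by a change of variables is standard; see, e.g., [7]. Exponentially slow motion of Allen–Cahn fronts is established in [8], and pinning on lattices in [9]; see [10] for recent work on the deterministic lattice equation. Pinning for Allen–Cahn and threshold dynamics on graphs is studied in [11]. Our upper bound uses noise patterns that imitate a step of threshold dynamics. Front propagation under global noise has also been studied in the physics literature [12].

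The notion of γ-positivity comes from combinatorics [13]. The product rule we need is a form of Vandermonde's identity, and a related preservation result appears in [14]. We also use a Foster–Lyapunov argument [15] and the classical method of reflection.

## 2 Mathematical Preliminaries

### 2.1 Notation

Let $\mathbb H=\mathbb Z+\frac12$. Functions on $\mathbb Z$ or $\mathbb H$ are real and are extended by zero to $\frac12\mathbb Z$. Products are pointwise, and $\langle f,g\rangle=\sum_y f(y)g(y)$. Put

$$Sf(y)=f(y+\tfrac12)+f(y-\tfrac12),\qquad \nabla f(y)=f(y+\tfrac12)-f(y-\tfrac12),\qquad \Delta=\nabla^2=S^2-4 .$$

Let $\hat f(k)=\sum_yf(y)e^{-iky}$. If $f$ is defined on $\mathbb H$ and $\nabla f\in\ell^2$, define $Df\in\ell^2(\mathbb H)$ by

$$\widehat{Df}(k)=\frac{k}{2\sin(k/2)}\,\widehat{\nabla f}(k),\qquad |k|\le\pi .$$

Then $\|Df\|_2\le\frac\pi2\|\nabla f\|_2$, and $D$ commutes with $\Delta$. On $\ell^2(\mathbb H)$ it is the skew-adjoint multiplier $ik$.

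The positive constants $c,C$ may change from line to line. They never depend on $M$ or on the graph. The abbreviation *w.h.p.* means with probability tending to one as $M\to\infty$.

### 2.2 Complex networks

Graphs are finite, connected, undirected and unweighted. We write $L$ for the Laplacian and $\mathcal N_i$ for the neighbors of node $i$. A graph has a *tail of length $n$* if its nodes can be numbered so that $\mathcal N_1=\{2\}$ and $\mathcal N_i=\{i-1,i+1\}$ for $1<i<n$.

We use the standard comparison principle for diffusively coupled scalar equations. On a set of nodes, a bounded subsolution stays below a bounded supersolution if they are ordered initially and remain ordered at the outer neighbors of the set. For odd functions on $\mathbb H$, it applies on $y>0$.

Let $Y_t$ be the random walk on $\mathbb Z$ with generator $\Delta$, started at $0$. The local limit theorem and Cramér's moderate deviation theorem [16] give

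$$\frac{c}{\sqrt{1+t}}\le\mathbb P(Y_t=0)=\max_j\mathbb P(Y_t=j)\le\frac C{\sqrt{1+t}},\qquad \mathbb P(Y_t\ge x)=e^{-(1+o(1))x^2/(4t)}, \tag{3}$$

the latter when $x/\sqrt t\to\infty$ and $x/t\to0$.

### 2.3 γ-positive sequences

Let $g_n=S^n\delta_0$, so that $g_n(y)=\binom n{n/2+y}$ for $y\in\frac n2+\mathbb Z$. Let $\Gamma$ and $\Gamma'$ be the closed convex cones in $\ell^1(\frac12\mathbb Z)$ generated by the functions $g_n(y)$ and $y\,g_n(y)$, $n\ge0$, respectively.

**Lemma 1.** *The following hold.*

1. *$S\Gamma\subset\Gamma$, $\ -\nabla\Gamma\subset\Gamma'$, $\ \Gamma\cdot\Gamma\subset\Gamma$ and $\Gamma\cdot\Gamma'\subset\Gamma'$.*
2. *Each $f\in\Gamma$ is even and nonnegative, attains its maximum over $\mathbb H$ at $\pm\frac12$, and has $\hat f\ge0$ on $[-\pi,\pi]$.*
3. *Each $f\in\Gamma'$ has $i\hat f\ge0$ on $[0,\pi]$.*

*Proof.* It suffices to check generators. Everything except the product rules follows from the unimodality of binomial coefficients and from

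$$Sg_n=g_{n+1},\qquad -\nabla g_n=\frac{2y}{n+1}\,g_{n+1},\qquad \hat g_n=(2\cos\tfrac k2)^n,\qquad \widehat{\nabla f}=2i\sin(\tfrac k2)\hat f .$$

The product $g_{2p}g_{2q}$ vanishes unless $p-q\in\mathbb Z$. In that case Vandermonde's identity $\sum_j\binom{p-y}{j-y}\binom{q+y}{q-j}=\binom{p+q}{q-y}$ gives

$$g_{2p}\,g_{2q}=\frac{(2p)!\,(2q)!}{(p+q)!}\sum_{\substack{j\in p+\mathbb Z\\0\le j\le\min(p,q)}}\frac{g_{2j}}{(2j)!\,(p-j)!\,(q-j)!}.$$

This proves both product rules. ∎

For $f_1,f_2,f_3\in\ell^1(\mathbb H)$, the form

$$B(f_1,f_2,f_3)=\langle Df_1,f_2f_3\rangle+\langle Df_2,f_1f_3\rangle+\langle Df_3,f_1f_2\rangle$$

measures the failure of the Leibniz rule for $D$. On our cones it has a definite sign.

**Lemma 2.** *If $f_1,f_2,f_3\in\Gamma'$, then $B\ge0$. If $f_1,f_2\in\Gamma$ and $f_3\in\Gamma'$, then $B\le0$.*

*Proof.* For functions in $\ell^2(\mathbb H)$,

$$\sum f_1f_2f_3=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\hat f_1(k_1)\hat f_2(k_2)\hat f_3(-k_1-k_2)\,dk_1dk_2 .$$

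Choose $k_3\in[-\pi,\pi]$ with $k_1+k_2+k_3=2\pi\nu$ and $\nu\in\{-1,0,1\}$. Since $f_3$ lives on $\mathbb H$, we have $\hat f_3(-k_1-k_2)=(-1)^\nu\hat f_3(k_3)$. In $B$ the three multipliers add up to $2\pi i\nu$. The region $\nu=0$ therefore drops out, and the other two give conjugate contributions. Hence

$$B=\frac1\pi\operatorname{Im}\iint_{\nu=1}\hat f_1(k_1)\hat f_2(k_2)\hat f_3(k_3)\,dk_1dk_2 .$$

When $\nu=1$, all $k_j$ lie in $[0,\pi]$. By Lemma 1 the integrand is a nonnegative multiple of $(-i)^3=i$ in the first case, and of $-i$ in the second. ∎

## 3 Problem statement

We study the Itô equation (1). Its parameter $\sigma$ is called $\sigma_n$ in [1].

**Definition 1** ([1]). The network *achieves stochastic synchronization* if, almost surely, $\limsup_{t\to\infty}t^{-1}\log|x_i-\frac1N\sum_jx_j|<0$ for every $i$.

**Definition 2.** Let $T^\pm=\inf\{t:\pm x_i(t)>0\text{ for all }i\}$. The *decision time* is $T=\min(T^+,T^-)$.

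Fix $\beta>0$ and let $d\bar x=(r\bar x-\bar x^3)dt+\sigma\bar x\,db$ with $\bar x(0)=\beta$. Put

$$u=\bar x^2,\qquad A(s,t)=\int_s^tu(\tau)\,d\tau,\qquad \xi(t)=at+\sigma b(t).$$

Itô's formula gives $\bar x(t)=\beta e^{\xi(t)-A(0,t)}$, and hence

$$e^{2A(s,t)}=1+2u(s)\int_s^te^{2(\xi(\tau)-\xi(s))}\,d\tau. \tag{4}$$

In particular, $A(0,t)/t\to a$ almost surely when $a>0$. The relative opinions $z_i=x_i/\bar x$ satisfy the ordinary differential equation

$$\dot z=-Lz+u(t)(z-z^3). \tag{5}$$

The cube $[-1,1]^N$ and the positive and negative orthants are forward invariant. Thus at most one of $T^\pm$ is finite. We will need the following short-time estimate.

**Lemma 3.** *Let the graph have a tail of length $m$, let $|z_i|\le1$ for all $i$, and let $z_i(s)\le-\delta<0$ for $i\le m$. Then, for $t\ge s$ and $i\le m$,*

$$z_i(t)\le-\max\{\delta,\ 1-\delta^{-2}e^{-2A(s,t)}\}+2e^{A(s,t)+2(t-s)+i-m}.$$

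*Proof.* Let $\dot\phi=u(\phi-\phi^3)$ with $\phi(s)=-\delta$. Since $\phi^{-2}-1=(\delta^{-2}-1)e^{-2A(s,t)}$, the first term on the right bounds $\phi(t)$ from above. Call the last term $E_i$. At nodes $i<m$ we have $-LE\le2E$. The derivative of $z-z^3$ is at most $1$, so $\phi+E$ is a supersolution there. It is at least $1$ at node $m$, and comparison applies. ∎

### A discussion on the model

The vector $w=e^{-\xi}x$ solves $\dot w=-Lw-e^{2\xi}w^3$. As the cube function is increasing, the Euclidean distance from $x(t)$ to the consensus line is at most its initial value times $e^{(a-\lambda_2)t+\sigma b(t)}$. This recovers (2). Since $\lambda_2\ge c/N^2$, it also shows that the error decays on a polynomial time scale when $a\le0$.

A graph with a tail of length $3M$ has $\lambda_2\le C/M^2$. Hence (2) holds for all such graphs exactly when $a\le0$. In that case $\bar x\to0$ in probability, because $\bar x(t)^{-2}\ge2\int_0^te^{-2(\xi(t)-\xi(\tau))}d\tau$. The two synchronizing simulations in [1], with $r=5$ and $\sigma\in\{4,8\}$, lie in this regime.

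## 4 Stability of fronts under arbitrary modulation

This section is deterministic. The function $u\ge0$ is continuous but otherwise arbitrary, and no constant depends on it. Let $Z$ solve

$$\dot Z=\Delta Z+u(t)(Z-Z^3)\ \text{ on }\mathbb H,\qquad Z(t_0,y)=\operatorname{sgn}y. \tag{6}$$

Then $Z$ is odd and $|Z|\le1$. The solution exists for all $t\ge t_0$ in $\operatorname{sgn}+\ell^1$, since $|Z-Z^3|\le2|Z-\operatorname{sgn}|$. Put $\zeta(t)=Z(t,\frac12)$. Let $U(t,s)$ be the solution operator of

$$\dot v=\Delta v+u(1-3Z^2)v .$$

It preserves positivity. We write $\|U(t,s)\|$ for its norm on $\ell^1(\mathbb H)$.

**Theorem 1.** *For every continuous $u\ge0$ and all $t\ge s\ge t_0$, we have $\zeta(s)>0$ and*

$$\|U(t,s)\|\le1/\zeta(s).$$

*In particular, $\|U(t,t_0)\|\le1$.*

*Proof.* **An invariant cone.** Put $W=\nabla Z$ and $Q=1-Z^2$. We use the identity $\Delta(Z^2)=2Z\Delta Z+S(W^2)$. We also use $p^2+pq+q^2=\frac32(p^2+q^2)-\frac12(p-q)^2$, applied to adjacent values $p,q$ of $Z$. These give the closed system

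$$\begin{aligned}\dot W&=-(4+2u)W+S^2W+\tfrac32u\,W\,SQ+\tfrac12u\,W^3,\\ \dot Q&=-(4+2u)Q+S^2Q+S(W^2)+2u\,Q^2 .\end{aligned}$$

Initially $W=2g_0$ and $Q=0$. A scalar integrating factor removes the first term of each equation. By Lemma 1, the remaining terms map $\Gamma\times\Gamma$ into $\Gamma$, so the Picard iterates stay in $\Gamma\times\Gamma$. By uniqueness and closedness, $W,Q\in\Gamma$ at all times.

In particular, $Z$ is nondecreasing in $y$. Therefore

$$\dot\zeta\ge-2\zeta+u\zeta(1-\zeta^2), \tag{7}$$

and $\zeta>0$.

Fix $t$ and an odd $n$, and solve the adjoint equation

$$-\partial_s\psi=\Delta\psi+u(3Q-2)\psi,\qquad\psi(t)=g_n/g_n(\tfrac12).$$

The same argument shows that $\psi(s)\in\Gamma$ for $t_0\le s\le t$.

**A monotone quantity.** Let $I(s)=\langle\psi(s),DZ(s)\rangle$. Since $Z-Z^3=QZ$ and $3Q-2=Q-2Z^2$,

$$\dot I=u\big[\,2\langle\psi Z^2,DZ\rangle-\langle\psi Q,DZ\rangle-\langle D\psi,QZ\rangle\,\big]. \tag{8}$$

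To apply Lemma 2, we approximate $Z$ by summable functions. Put $P=S^2/4$ and

$$Z_J=Z-P^JZ=-\tfrac14\nabla\sum_{j=0}^{J-1}P^jW\in\Gamma' .$$

The operator $P$ has multiplier $\cos^2(k/2)$, so $\nabla Z_J=W-P^JW\to W$ in $\ell^2$. As $Z_J$ is odd, $Z_J\to Z$ pointwise. Also $|Z_J|\le2$. Consequently $\psi Z=\lim\psi Z_J$ belongs to $\Gamma'$, and $DZ_J\to DZ$ in $\ell^2$. From $\nabla(Z_J^2)=(SZ_J)\nabla Z_J$ we also get $D(Z_J^2)\to-DQ$ in $\ell^2$.

Letting $J\to\infty$ in $B(\psi Z,Z_J,Z_J)\ge0$ and in $B(\psi,Q,Z_J)\le0$ gives

$$2\langle\psi Z^2,DZ\rangle+\langle\psi Z,DQ\rangle\ \ge\ 0\ \ge\ \langle D\psi,QZ\rangle+\langle\psi Z,DQ\rangle+\langle\psi Q,DZ\rangle .$$

The left side minus the right side is the bracket in (8). Thus $I(s)\le I(t)$.

**Bounds on $I$.** By Parseval's identity,

$$I=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\psi\,\hat W\,\frac{k}{2\sin(k/2)}\,dk .$$

Both transforms are nonnegative, and the last factor is at least $\cos(k/2)$. Hence

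$$I(s)\ge\tfrac12\langle\psi,SW\rangle\ge\psi(s,\tfrac12)\,W(s,0)=2\zeta(s)\|\psi(s)\|_\infty .$$

On the other hand, $\hat W\le\sum W=2$, so

$$I(t)\le2\,\frac{\int_{-\pi}^\pi\cos^n(k/2)\,\frac{k}{2\sin(k/2)}\,dk}{\int_{-\pi}^\pi\cos^{n+1}(k/2)\,dk},$$

and the right side tends to $2$ as $n\to\infty$. In the same limit $\psi(t)\to1$ pointwise and boundedly. For every $y\in\mathbb H$ we conclude that

$$\|U(t,s)\delta_y\|_1=\lim_n\langle\psi(t),U(t,s)\delta_y\rangle=\lim_n\psi(s,y)\le1/\zeta(s).\qquad∎$$

**Lemma 4.** *Let $t_0\le s\le t$.*

1. *$\zeta(t)\ge c\,\zeta(s)/\sqrt{1+t-s}$.*
2. *If $s\le s'\le\min(s+1,t)$, then $\|U(t,s)\|\le\zeta(s)^{-3}e^{6-2A(s,s')}$.*
3. *If $\zeta\ge\zeta_*>0$ on an interval $J\subset[t_0,t]$ of length at most one, then*
$$\int_J(1+u(s))\|U(t,s)\|\,ds\le\frac{5+\log(1/\zeta_*)}{\zeta_*}.$$

*Proof.* On $y>0$ we have $\dot Z\ge\Delta Z$ and $Z(s)\ge\zeta(s)$. Comparison with the odd heat flow gives $\zeta(t)\ge\zeta(s)\mathbb P(Y_{t-s}=0)$, which proves 1.

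By (7), $u(1-3Z^2)\le3u(1-\zeta^2)-2u\le6+3\dot\zeta/\zeta-2u$. Hence

$$\|U(s',s)\|\le\big(\zeta(s')/\zeta(s)\big)^3e^{6-2A(s,s')}.$$

Multiplying by $\|U(t,s')\|\le1/\zeta(s')$ proves 2.

For 3, take $s'=\sup J$, and use $A=A(s,s')$ as the variable in the term containing $u$. The integral is at most $\zeta_*^{-1}+\int_0^\infty\min\{\zeta_*^{-1},\zeta_*^{-3}e^{6-2A}\}\,dA$, which gives the claim. ∎

We now transfer these estimates to the nonlinear equation on a tail.

**Lemma 5.** *Fix $\kappa>24$, and put $h=M^2/(\kappa\log M)$ and $\eta=M^{-\kappa/8}$. On a tail of length $2M+1$, let $z$ take values in $[-1,1]$ and satisfy (5) at nodes $1,\dots,2M$. Assume that, for $t\in[t_0,t_1]$:*

- **(H1)** *$z_i(t_0)\le-1+\eta^2$ for $i\le M$;*
- **(H2)** *$\zeta(t)\ge1/M$;*
- **(H3)** *$\int_{t_0}^t(1+u(s))\|U(t,s)\|\,ds\le M^3$;*
- **(H4)** *$A(t-h,t)\ge M^{3/2}$ whenever $t>t_0+h$.*

*If $M\ge M_0(\kappa)$, then on $[t_0,t_1]$ we have $z_i<0$ for all $i\le M$, and $z_1\le-\frac12$.*

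*Proof.* Identify node $i$ with $y=i-M-\frac12$, and write $Z_i$ accordingly. Let $v=(z-Z)_+$ at nodes $1,\dots,2M$, and $v=0$ on the rest of $\mathbb H$. By (H1), $\|v(t_0)\|_1\le M\eta^2<\eta$.

Suppose that $\|v\|_1\le\eta$ on $[t_0,t]$. By (H2), $z_i$ and $Z_i$ are then at most $-1/(2M)$ for $i\le M$. Both $w=1+z$ and $w=1+Z$ therefore lie in $[0,1]$ at these nodes and satisfy

$$\dot w_i\le-(Lw)_i-\frac{u}{2M}\,w_i,\qquad1\le i<M .$$

For $1+Z$ at node $1$, this uses $Z_0\le Z_1$.

Put $s=\max(t_0,t-h)$ and $\mu=M/(2h)$. Comparison with an explicit supersolution on $[s,t]$ gives

$$w_i(t)\le e^{-A(s,t)/(2M)}\max_{j\le M}w_j(s)+e^{2(\cosh\mu-1)(t-s)}\,\frac{\cosh\mu(i-\frac12)}{\cosh\mu(M-\frac12)} .$$

The first term is at most $\eta^2$, by (H1) if $s=t_0$ and by (H4) otherwise. Since $\mu^4h\to0$, the second term at $i=1$ is at most $Ce^{\mu^2h-\mu M}=C\eta^2$. The same argument applies at earlier times, so on $[t_0,t]$

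$$1+z_1\le C\eta^2,\qquad1-Z_{2M+1}\le1-Z_{2M}=1+Z_1\le C\eta^2. \tag{9}$$

Subtract (6) from (5) and take positive parts. At almost every time,

$$\dot v\le\Delta v+u(1-3Z^2)v+3uv^2+F,$$

where $F_1=1+z_1$, $F_{2M}=1-Z_{2M+1}$, and $F=0$ elsewhere. By Duhamel's formula, Theorem 1, (H3) and (9),

$$\|v(t)\|_1\le M\eta^2+CM^3\eta^2\le\eta/2,$$

because $\kappa>24$. By continuity, $\|v\|_1\le\eta$ on all of $[t_0,t_1]$. The bounds on $z_i$ and $z_1$ obtained above thus hold throughout. ∎

## 5 Bounds on the decision time

**Theorem 2.** *Fix $0<\sigma^2<2r$, $\ 0<\alpha\le\beta$ and $\varepsilon>0$, and put $\Lambda=a^2/(2\sigma^2)$. Consider (1) on any graph with a tail of length $3M$.*

1. *Suppose that $|x_i(0)|\le\beta$ for all $i$, and $x_i(0)\le-\alpha$ for $i\le M$. Then w.h.p.*
$$\log T^+\ge\Big(\frac1{24}-\varepsilon\Big)\Lambda\,\frac{M^2}{\log M}.$$
2. *Suppose that $x_i(0)\ge-\beta$ for $i\le M$, and $x_i(0)\ge\beta$ for $i>M$. Then w.h.p.*
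$$\log T^+\le(1+\varepsilon)\,\Lambda\,\frac{M^2}{\log M}.$$
*Moreover, for all large $M$, $T=T^+<\infty$ almost surely and the network achieves stochastic synchronization.*

*The estimates are uniform over these graphs and initial conditions.*

*Proof.* We first identify times at which the noise sharpens a front, and then prove the two bounds.

**Regular times and resets.** Choose an integer $R\ge2$ with $\lambda:=2-2\cos(\pi/R)<a$, and let

$$\dot\rho=-\lambda\rho+u(\rho-\rho^3),\qquad\rho(0)=1 .$$

Then $0<\rho\le1$. The function $\rho(t)\sin(\pi y/R)$ is a subsolution of the lattice equation on $0<y<R$, for integer or half-integer $y$.

Given $K$, call an integer $n\geq 0$ *regular* if $K^{-1}\le u(n)\le K$ and $\rho(n)\ge K^{-1}$. Call it a *reset* if, in addition, $(KR)^3e^{6-2A(n,n+1)}\le\frac12$. We claim that $K$ can be chosen so that, for all $n$ and $j$,

$$\mathbb P(\text{none of }n,\dots,n+j-1\text{ is a reset})\le Ce^{-cj}. \tag{10}$$

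The process $\underline x=\rho\bar x$ solves the equation of $\bar x$ with $r$ replaced by $r-\lambda$. Put $q=\min\{2,(a-\lambda)/\sigma^2\}$ and $V=\bar x^2+\underline x^{-q}$. The Itô drift of $V$ is

$$(2r+\sigma^2)\bar x^2-2\bar x^4-q\big(a-\lambda-\tfrac12q\sigma^2\big)\underline x^{-q}+q\,\underline x^{2-q}\le-cV+C .$$

Thus $\mathbb E[V_{n+1}\mid\mathcal F_n]\le\theta V_n+C$ for some $\theta<1$, where $\mathcal F_n$ is the Brownian filtration. In particular, $\sup_n\mathbb EV_n<\infty$.

Choose $K'$ so that $\theta V+C\le\frac{1+\theta}2V$ for $V>K'$. Then choose $K$ so that $V_n\le K'$ makes $n$ regular. By (4), a regular time is a reset with conditional probability at least some $p_0>0$. Take $\delta>0$ with $\delta C\le p_0/2$. Considering $V_n\le K'$ and $V_n>K'$ separately gives $\theta'<1$ such that

$$\mathbb E\big[(1+\delta V_{n+1})\mathbf 1_{\{n\text{ is not a reset}\}}\mid\mathcal F_n\big]\le\theta'(1+\delta V_n).$$

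Iteration proves (10). By a union bound, with probability tending to one as $h\to\infty$,

$$\text{every subinterval of }[0,e^{2\Lambda h}]\text{ of length }Ch\text{ contains a reset.} \tag{11}$$

In the rest of the proof, $d=\lceil\log^3M\rceil$.

**The lower bound.** Fix $\kappa>24$ and $\varepsilon'\in(0,1)$. We apply Lemma 5 with $M'=M-d$ in place of $M$, with the corresponding $h$ and $\eta$, and with

$$t_0=\log^2M,\qquad t_1=e^{(1-\varepsilon')\Lambda h}.$$

*Verification of (H1).* W.h.p. $at_0/2\le A(0,t_0)\le2at_0$. Lemma 3, with $m=M$ and $\delta=\alpha/\beta$, shows that for $i\le M'$ the value $z_i$ is negative on $[0,t_0]$, and that

$$1+z_i(t_0)\le(\beta/\alpha)^2e^{-at_0}+2e^{(2a+2)t_0-d}\le\eta^2 .$$

*Verification of (H2).* The sine subsolution gives $\zeta\ge\rho\sin(\pi/(2R))\ge\rho/R$. Hence $\zeta\ge1/(KR)$ at $t_0$ and at every later reset. By (11) and Lemma 4(1), $\zeta\ge c/\sqrt h\ge1/M'$ on $[t_0,t_1]$.

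*Verification of (H3).* If $n\ge t_0$ is a reset, Lemma 4(2) gives $\|U(t,n)\|\le\frac12$ for every $t\ge n+1$. Split $[t_0,t]$ at the integers. Suppose that a piece $J$ is followed by resets $n_1<\dots<n_j\le t-1$. Then $\|U(t,s)\|\le2^{-j}\|U(n_1,s)\|$ for $s\in J$. By Lemma 4(3), the piece contributes at most $C2^{-j}\sqrt h\log h$, and this also holds for $j=0$. By (11), each value of $j$ occurs for at most $Ch$ pieces. The total is at most $Ch^{3/2}\log h=o(M^3)$.

*Verification of (H4).* Put $H=(M')^{3/2}$, so that $H=o(h)$ and $h=o(H^2)$. For each integer $n$, the Gaussian tail bound gives

$$\mathbb P\big(\xi(n+h)-\xi(n)<3H\big)\le e^{-(1-o(1))\Lambda h}.$$

The oscillation of $\xi$ on a given unit interval exceeds $H$ with probability at most $Ce^{-cH^2}$. By a union bound, w.h.p. $\xi(t+h)-\xi(t)\ge H$ for all $t\le t_1$. Also $A(0,h)\ge H$ w.h.p. On these events, (4) gives

$$e^{2A(0,t+h)}=e^{2A(0,h)}+2\beta^2\int_0^te^{2\xi(\tau+h)}d\tau\ge e^{2H}e^{2A(0,t)},$$

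which is (H4).

Node 1 therefore stays negative on $[0,t_1]$. Taking $\kappa$ close to $24$ and $\varepsilon'$ small proves part 1. The events used depend only on the noise, and (5) was used only at nodes $1,\dots,2M$.

**Reduction of the upper bound to a chain.** Let $\chi_p$ be the vector equal to $-1$ at nodes $i\le p$ and to $1$ elsewhere. Solve (5) on the chain of $3M$ nodes, starting from $\chi_M$. By comparison for consecutive differences, this solution is nondecreasing in $i$. Extend it to the rest of the graph by its value at node $3M$. The extension is a subsolution that lies below the given initial data. It therefore suffices to treat the chain solution, which we now call $z$.

Say that $z$ is *at stage $m$*, where $1\le m\le M+1$, if

$$z_i+z_{2m-i}\ge0\quad(1\le i\le m),\qquad z_{m+j}\ge\rho\sin(\pi j/R)\quad(0\le j\le R).$$

Initially $z$ is at stage $M+1$.

A stage $m\ge2$ persists under every noise path. Indeed, the sums $z_i+z_{2m-i}$, $1\le i\le2m-1$, solve a linear equation with diffusive coupling. Its source is $z_{2m}-z_{2m-1}\ge0$ at both ends, so the sums stay nonnegative. In particular $z_m\ge0$, and the sine subsolution then preserves the second condition.

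**A heat flow estimate.** Fix $\varepsilon'\in(0,1)$ and now put $h=(1+\varepsilon')M^2/\log M$. Let $2\le m\le M+1$, $\ p=m+d$ and $G=e^{-hL}\chi_p$. We claim that, for large $M$,

$$G_i+G_j\ge1/M\qquad\text{if }1\le i\le j\text{ and }i+j=2m-2. \tag{12}$$

Write $Y=Y_h$. Reflection at both ends of the chain gives

$$G_i=1-2\,\mathbb P\big(i+Y\in[1-p,p]+6M\mathbb Z\big).$$

The nonzero translates of $[1-p,p]$ are at distance at least $3M-d$ from $i$ and $j$. Moreover,

$$\mathbb P(i+Y\in[1-p,p])=\mathbb P(Y\le p-i)-\mathbb P(Y\ge p+i),\qquad\mathbb P(j+Y\in[1-p,p])\le\mathbb P(Y\ge j-p).$$

The events $\{Y\le p-i\}$ and $\{Y\ge j-p\}$ overlap in $2d+3$ values. Therefore

$$\frac{G_i+G_j}2\ge\mathbb P(Y\ge2M+d+1)-\frac{Cd}{\sqrt h}-2\,\mathbb P(|Y|\ge3M-d).$$

By (3), the three terms have sizes $M^{-1/(1+\varepsilon')+o(1)}$, $M^{-1+o(1)}$ and $M^{-9/(4+4\varepsilon')+o(1)}$. The first dominates, and (12) follows.

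**Moving the front.** Put $k=\log^2M$. Starting from a regular time $n$, call an attempt *successful* if

- $|\xi(n+t)-\xi(n)-k(1-|2t-1|)|\le1$ for $0\le t\le1$, and
- $\xi(n+1+t)-\xi(n+1)\le1$ for $0\le t\le h$.

We may assume $\sigma>0$. By the Cameron–Martin formula, the first event has probability at least $e^{-Ck^2}$. The second has probability

$$\mathbb E\Big[e^{ab(h)/\sigma-\Lambda h};\ \sup_{t\le h}\sigma b(t)\le1\Big]\ge e^{-\Lambda h-Ch^{2/3}}\Big(\frac c{\sqrt h}-\mathbb P\big(b(h)<-h^{2/3}\big)\Big).$$

The two events are independent, so success has probability $p_*\ge e^{-(1+o(1))\Lambda h}$. On success, (4) gives, for large $M$,

$$k/2\le A(n,n+1)\le2k,\qquad A(n+1,n+1+h)\le Che^{-k}\le M^{-2}.$$

Suppose that $z$ is at stage $m\ge2$ at time $n$. Then $z_i(n)\ge1/(KR)$ for $i>m$. Lemma 3, applied to $-z$ on the reversed chain, gives $z(n+1)\ge\chi_{m+d}-M^{-2}$. Since $|z-z^3|\le1$, Duhamel's formula then gives

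$$z(n+1+h)\ge G-2M^{-2}.$$

By (12), the first condition of stage $m-1$ holds at time $n+1+h$, and $z_{m-1}\ge1/(4M)$. At that time $\rho\le e^{1-\lambda h}\le1/(4M)$, so the second condition holds too. After $M$ successes we have $z_1>0$, and all nodes are positive.

Start each attempt at the first regular time after the previous attempt has ended. By (10), these stopping times are finite. By the strong Markov property, the attempts succeed independently with probability $p_*$. Thus $T^+<\infty$ almost surely. W.h.p. the first $\lceil M^2/p_*\rceil$ attempts include $M$ successes. Together with (11), this gives

$$T^+\le ChM^2/p_*\le e^{(1+o(1))\Lambda h}.$$

Taking $\varepsilon'<\varepsilon$ proves the upper bound.

**Synchronization.** Return to the full network. Once all $z_i$ are positive, they lie between two positive spatially constant solutions of (5). Hence $|z_i-1|=O(e^{-2A(0,t)})$. Since $A(0,t)/t\to a$ and $\bar x=e^{o(t)}$, we obtain $|x_i-\bar x|\le e^{-(2a+o(1))t}$ almost surely. ∎

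### Remarks on Theorem 2

- Both parts apply when the minority starts at $-\sqrt r$ and all other nodes at $\sqrt r$. They may also be used with different values of $\beta$. The two-sided estimate therefore holds on a set of initial conditions with nonempty interior.
- The disagreement during the waiting period is not small. Under both sets of hypotheses, Lemma 5 and the persistence of stage $M+1$ give, w.h.p., $x_{M+1}-x_1\ge\bar x/2$ on $[t_0,t_1]$. Here $\bar x$ is the process used in part 1, and $\bar x^2$ has long-run average $a>0$.
- The exponent has a simple interpretation. By (5), the noise only modulates the reaction rate. It suspends the reaction for a time $h$ with probability about $e^{-\Lambda h}$. Diffusion then displaces the front by about $\sqrt h\,e^{-M^2/h}$, and a displacement much smaller than one node is erased when the reaction resumes. Balancing these effects suggests $h\approx M^2/\log M$.

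## 6 Applications: designed noise and random opinions

Russo and Shorten propose treating noise as a control input. Since Section 4 is deterministic, it also limits what any choice of the common intensity can achieve.

**Corollary 1.** *Let the graph have a tail of length $3M$. Let $x_i(0)=-\beta$ for $i\le M$, and $x_i(0)=\beta$ otherwise.*

1. *Replace $\sigma$ by any progressively measurable process with locally square-integrable paths. If $\kappa>24$ and $M$ exceeds a constant depending only on $\kappa$, then almost surely no minority node changes sign before time $M^2/(\kappa\log M)$.*
2. *Fix $\varepsilon\in(0,1)$ and a sufficiently large $M$. As the constant intensity $\sigma$ tends to infinity, node $M$ is positive at time $(1+\varepsilon)M^2/\log M$ with probability tending to one.*

*Proof.* For part 1, the derivation of (5) is unchanged if we set $\xi=\int(r-\sigma^2/2)\,dt+\int\sigma\,db$. Apply Lemma 5 with $t_0=0$ and $t_1=h$. Hypothesis (H1) is immediate and (H4) is void. Lemma 4(1) gives $\zeta\ge c/\sqrt h$, and hence (H2). Lemma 4(3) bounds the integral in (H3) by $Ch^{3/2}\log h=o(M^3)$.

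For part 2, put $h=(1+\varepsilon)M^2/\log M$. By Brownian scaling, $\int_0^he^{2\xi}$ is stochastically dominated by $e^{2rh}\sigma^{-2}\int_0^\infty e^{2b(t)-t}dt$. Thus $A(0,h)\to0$ in probability. Duhamel's formula and (12), with $m=M+1$ and $i=j=M$, give $z_M(h)\ge1/(2M)-A(0,h)$. ∎

The simulations in [1] use random initial opinions. Because the bound of Theorem 2 is superexponential, even the short runs that occur by chance rule out a polynomial decision time.

**Corollary 2.** *Let $0<\sigma^2<2r$, and consider the chain of $N$ nodes. Let the $x_i(0)$ be independent of each other and of $b$. Suppose that they share a fixed law with bounded support that gives positive probability to each sign. Then there is $c>0$ such that, with probability tending to one as $N\to\infty$,*

$$T\ge N^{c\log N/\log\log N}.$$

*Proof.* Choose $\alpha,\beta,p>0$ so that $|x_i(0)|\le\beta$ and $\mathbb P(\pm x_i(0)\ge\alpha)\ge p$. Put $M=\lfloor\log N/(4\log(1/p))\rfloor$, so that $p^{2M}\ge N^{-1/2}$. Cut the chain into $\lfloor N/(6M)\rfloor$ disjoint segments of $6M$ nodes. With probability tending to one, the middle $2M$ opinions of some segment are all at most $-\alpha$.

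On this segment, compare $z$ with the solution whose two end nodes are frozen at $1$, and which starts at $-\alpha/\beta$ on the middle nodes and at $1$ elsewhere. That solution is symmetric, so each half obeys the equations of a tail. The proof of Theorem 2(1) applies to it and gives $\log T^+\ge cM^2/\log M$. Reversing signs gives the same bound for $T^-$. ∎

## 7 Conclusions

On networks with a long tail, condition (2) marks a boundary between time scales. For $\sigma^2\ge2r$, the synchronization error decays in polynomial time. For fixed $0<\sigma^2<2r$, a polarized minority of $M$ agents at the end of the tail is still converted, but only after a time $\exp(\Theta(M^2/\log M))$. The obstruction is that no modulation of the reaction rate destabilizes the lattice front.

We have not closed the factor of 24 between the two exponents. It arises from polynomial losses in Lemma 5, and we expect the upper bound to be the true asymptotic value. The proof of Theorem 1 uses the cubic form of the drift. We do not know which other bistable drifts share this property.
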